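# The Price of Only Raising the Confidence Level in Anytime Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

AT-LUCB (Jun & Nowak, 2016) predicts the top $m$ of $n$ arms at every time step by running LUCB with a failure rate that is lowered in response to the data. We prove a limit on every algorithm of this kind, for LUCB sampling with Hoeffding intervals and any recommendation rule. Suppose such an algorithm has error $e^{-f(t)}$ on easy instances, for a regular rate $f$ and $n\ge12$. Then it needs $t=\Omega(H\min\{n,f(t)\})$ rounds to guarantee even constant error at any sufficiently large hardness $H$. A deterministic schedule matches this when $\ln(2nt)\le f(t)\le n$. In particular, no rule for lowering the failure rate attains the sample complexity stated for AT-LUCB, although a simple non-monotone schedule does.

We also determine the finite-time error of AT-LUCB itself, up to universal constants in the exponent and after $O(H\ln H)$ rounds, for all Gaussian instances with variance $1/4$ and means in $[0,1]$. A Bernoulli version of the lower bound shows that the published guarantee for AT-LUCB is false.

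## 1. Introduction

Consider $n$ arms with independent i.i.d. rewards and means $\mu_1\ge\dots\ge\mu_m>\mu_{m+1}\ge\dots\ge\mu_n$. The algorithm does not know this order. Rewards lie in $[0,1]$, except that a *Gaussian instance* has normal rewards with variance $1/4$ and means in $[0,1]$.

In anytime Explore-$m$, an algorithm outputs a set $J(t)$ of $m$ arms in every round $t$. Its error is $\mathrm{err}(t):=\mathbb P(J(t)\ne J^\star)$, where $J^\star:=\{1,\dots,m\}$. Its *sample complexity* is the least $T$ such that $\mathrm{err}(t)\le\delta$ for all $t\ge T$.

For $1\le k<n$, let $\Delta_a^{\langle k\rangle}$ equal $\mu_a-\mu_{k+1}$ if $a\le k$ and $\mu_k-\mu_a$ otherwise. Define
$$g_k:=\mu_k-\mu_{k+1},\qquad H^{\langle k\rangle}:=\sum_a\big(\Delta_a^{\langle k\rangle}\big)^{-2},\qquad H:=H^{\langle m\rangle}\ge n .$$

Jun & Nowak (2016) introduced this problem and proposed AT-LUCB. It runs LUCB (Kalyanakrishnan et al., 2012) and lowers the failure rate whenever LUCB would stop. They state an error bound $\exp(-\Omega(\sqrt t))$, with the sample complexity in the first row of Table 1. One may hope that a better rule for lowering the failure rate would improve this bound. We show that no such rule even reaches it.

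| Schedule for LUCB | Sample complexity |
|---|---|
| AT-LUCB, as published | $O\big(H\max\{\ln\frac H\delta,\ \frac{\ln^2(1/\delta)}{\ln H}\}\big)$ |
| AT-LUCB, Gaussian instance with $\mu_{m+1}=\mu_{m+2}$ | $\delta^{-1/4+o(1)}$ as $\delta\to0$ |
| Any monotone schedule meeting row 1 when $H\le16n$ | $\Omega(nH)$ at $\delta=\frac1{10}$, on an instance with $H=n^{O(1)}$ |
| The non-monotone schedule of Theorem 2(ii) | the bound in row 1 |

*Table 1. The published bound and the bounds proved here.*

Balagopalan et al. (2025) question two lemmas in the analysis of AT-LUCB in a footnote, and they show that some other fixed-confidence algorithms may never stop. We know of no earlier counterexample to the AT-LUCB guarantee. Slow error decay caused by early misestimation is known for OCBA-type rules (Wu & Zhou, 2018) and for the Bayes optimal algorithm (Komiyama, 2022). Our analysis of AT-LUCB borrows Komiyama's device of underestimating the best arm while two tied arms absorb the samples. We extend it to arbitrary means and $m$ and prove a matching upper bound. Our bound for all monotone schedules uses a different mechanism and gives *constant* error probability.

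For unrestricted algorithms, not knowing $H$ costs a factor of order $\ln n$ in the error exponent (Carpentier & Locatelli, 2016; Bubeck et al., 2013). Under monotone schedules we find a loss of nearly $n$. Balagopalan et al. (2026) obtain near-optimal anytime algorithms by running a fixed-confidence algorithm at geometrically spaced confidence levels. Our non-monotone schedule uses that idea inside a single run of LUCB. We include it to identify monotonicity as the obstruction, and we do not claim that it improves on their rates.

## 2. LUCB with a Confidence Schedule

We describe confidence by a *level* $b>0$, which plays the role of the logarithm of the inverse failure rate.

> **Key Quantities** (at the start of a round)
>
> - $u_a$ and $\widehat\mu_a$: the number of pulls and the empirical mean of arm $a$
> - $L_a(b):=\widehat\mu_a-\sqrt{b/(2u_a)}$ and $U_a(b):=\widehat\mu_a+\sqrt{b/(2u_a)}$
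> - High: the $m$ arms with the largest empirical means; Low: the other arms
> - The round is *separated at level $b$* if $\max_{a\in\mathrm{Low}}U_a(b)<\min_{a\in\mathrm{High}}L_a(b)$.

An unpulled arm has infinite width and placeholder mean $1/2$. Ties may be broken by any rule. Separation at one level implies separation at every smaller level.

In round $t$, a *scheduled LUCB algorithm* chooses a level $b_t$ and pulls the two arms
$$h\in\arg\min_{a\in\mathrm{High}}L_a(b_t),\qquad \ell\in\arg\max_{a\in\mathrm{Low}}U_a(b_t).$$
Every arm is pulled within the first $n$ rounds. Both $b_t$ and $J(t)$ may be arbitrary randomized functions of the data seen so far. The algorithm is *monotone* if $b_1\le b_2\le\cdots$ always holds.

AT-LUCB with tolerance $\epsilon=0$ is a monotone algorithm. It has parameters $\delta_1\in[1/200,n]$ and $\alpha\in[1/50,1)$. The level of stage $s$ in round $t$ is
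$$\ln\frac{5nt^4}{4\delta_1\alpha^{s-1}}.$$
Starting from $S(0)=1$, it uses the least stage $S(t)\ge S(t-1)$ at whose level round $t$ is not separated. (The published pseudocode writes "max" here, over an unbounded set, and we read it as "min".) It recommends the set High from the last round in which the stage increased, or the current High if $S(t)=1$.

**Main results** Call a positive function $f$ a *regular rate* if $f(t)$ is nondecreasing and $f(t)/t$ is nonincreasing. Theorem 1 says that the confidence promised on easy instances must be paid for on hard ones, even when only constant error is wanted there.

**Theorem 1.** *Let $n\ge12$ and $1\le m<n$, and let $f$ be a regular rate with $f(t_0)\ge10$. Suppose a monotone algorithm satisfies $\mathrm{err}(\tau)\le e^{-f(\tau)}$ for all $\tau\ge t_0$ on every instance with $H\le16n$. If*
$$\bar H\ge8000\max\{t_0,n\}\quad\text{and}\quad t\le10^{-6}\,\bar H\min\{n,f(t)\},$$
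*then $\mathrm{err}(t)\ge1/8$ on some instance with $H\le\bar H$.*

The proof is in Section 4. The promise on easy instances forces the algorithm to recheck arms that look very bad, which requires a high level. Once the level is high, LUCB cannot give the closest contender many more pulls than a crowd of moderately worse arms.

**Corollary 1.** *Fix $A,p\ge1$ and let $n\ge12$. Suppose a monotone algorithm has sample complexity at most $AH\ln^p(H/\delta)$ for all $\delta$ whenever $H\le16n$. Then, on some instance with $H=n^{O(1)}$, its sample complexity at $\delta=1/10$ exceeds $10^{-6}nH$.*

*Proof.* Apply Theorem 1 with $f\equiv n$, $t_0=\lceil16An(n+\ln16n)^p\rceil$, $\bar H=8000t_0$ and $t=\lfloor10^{-6}n\bar H\rfloor$. □

So, for large $n$, no monotone algorithm has sample complexity $AH\ln^p(H/\delta)$ on all instances. The published bound would give this with $p=2$.

For the converse results we use the following recommendation rule. Among rounds $1,\dots,t$, take one with the largest value of $\sup\{b:\text{the round is separated at level }b\}$, where $\sup\emptyset=0$. Output its set High.

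**Theorem 2.** *With this recommendation rule, the following hold on every instance.*

*(i) For a regular rate $f$, the monotone schedule $b_\tau=2f(\tau)+2\ln(2n\tau)$ has $\mathrm{err}(t)\le e^{-f(t)}$ whenever $t>72H(f(t)+\ln(2nt))$.*

*(ii) Let $2^{v(\tau)}$ be the largest power of two dividing $\tau$. For $t\ge2$ with $t\ge148H\ln t$, the schedule $b_\tau=2^{v(\tau)}\ln(2\tau)$ has*
$$\mathrm{err}(t)\le2nt\exp\Big(-\sqrt{\tfrac{t\ln t}{592H}}\Big).$$

Part (i) matches Theorem 1 up to a constant factor when $\ln(2nt)\le f(t)\le n$. In this range, adapting a monotone schedule to the data does not improve the worst-case trade-off. Part (ii) gives sample complexity $O(H\ln H+H\ln^2(1/\delta)/\ln H)$, which is within the first row of Table 1.

We next determine what AT-LUCB achieves. Define
$$Q_k:=\frac1{g_k^2}+\frac{H^{\langle k\rangle}}{1+|k-m|},\qquad 
\Psi(t):=\min_{1\le k<n}\Big\{(1+|k-m|)\ln t+\frac t{Q_k}\Big\},$$
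with $t/Q_k=0$ if $g_k=0$. Below, $C$ denotes universal constants.

**Theorem 3.** *For all admissible $\delta_1$ and $\alpha$, AT-LUCB with $\epsilon=0$ satisfies the following.*

*(i) On every bounded or Gaussian instance, $\mathrm{err}(t)\le\exp(1-\Psi(t)/10^4)$ for all $t\ge2$ with $t\ge5000H\ln t$.*

*(ii) On every Gaussian instance, $\mathrm{err}(t)\ge\exp(-C\Psi(t))$ for all $t\ge Cn$.*

*(iii) On every Bernoulli instance with means in $[\frac14,\frac34]$, $\mathrm{err}(t)\ge\exp(-C\Psi(t)-Cn)$ for all $t\ge Cn$.*

The $k$-th term of $\Psi$ describes one way to fail. If $|k-m|$ arms are badly misestimated, AT-LUCB works on the top-$k$ problem instead. Its stage advances only as that problem is solved, and until then the misestimated arms are rarely revisited. Section 6 gives the proof.

## 3. Examples

**Three Bernoulli arms.** Take $m=1$ and means $(\frac34,\frac14,\frac14)$. Then $g_2=0$, so $\Psi(t)\le2\ln t$ and $\mathrm{err}(t)\ge t^{-C}$ for all large $t$. This contradicts Theorem 1 and Corollary 1 of Jun & Nowak (2016).

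Step 2 in the proof of their Lemma 2 applies a concentration bound conditionally on the stage $S(t)$. This is not justified, because a wrong confidence interval can be the reason that the stage is small.

**Tied Gaussian arms.** Here the polynomial rate can be found exactly. The proof is at the end of Section 6.

**Corollary 2.** *Fix a Gaussian instance with two equal means, and let $j^\star:=\min\{|k-m|:g_k=0\}$. Then AT-LUCB with $\epsilon=0$ has $\mathrm{err}(t)=t^{-4j^\star+o(1)}$ as $t\to\infty$.*

On the Sparse benchmark of Jun & Nowak (2016), the error is therefore $t^{-4+o(1)}$.

**Distinct means.** Let $g:=\min_kg_k>0$. Since $H^{\langle k\rangle}\le2\sum_{i\ge1}(ig)^{-2}$, we have $g^{-2}\le\max_kQ_k\le5g^{-2}$. On a Gaussian instance, the error is thus $\exp(-\Theta(g^2t))$ for large $t$, whatever the value of $m$.

For i.i.d. uniform means, the smallest spacing $g$ is typically of order $n^{-2}$, while $g_m$ is of order $n^{-1}$. The exponent of AT-LUCB is then of order $n^{-4}$, whereas uniform sampling achieves order $g_m^2/n\asymp n^{-3}$.

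## 4. Proof of Theorem 1

Throughout the proofs, each arm's reward sequence is drawn in advance. We use two facts repeatedly. First, *reflection* (replacing each reward $r$ by $1-r$ and $m$ by $n-m$) exchanges High and Low and preserves all our definitions. Second, the divergence between the reward laws with means $p$ and $p'$ satisfies
$$\mathrm{KL}(p\,\|\,p')\le\tfrac{16}3(p-p')^2. \tag{1}$$
This holds for our Gaussians, and for Bernoulli laws when $p'\in[\frac14,\frac34]$.

By reflection, assume $m\le n/2$. Put
$$q:=n-m-3\ge n/4,\qquad \gamma^2:=8/\bar H,\qquad \eta^2:=4q/\bar H,$$
so that $\gamma\le\eta\le1/4$. The instances $\nu_-$ and $\nu_+$ consist of:

- $m-1$ arms with constant reward $1$;
- a *reference* arm with constant reward $\frac12$;
- a *contender* with Bernoulli$(\frac12\pm\gamma)$ rewards in $\nu_\pm$;
- a *crowd* of $q$ arms with constant reward $\frac12-\eta$;
- two *probes* with constant reward $0$.

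Their correct answers $J_-$ and $J_+$ differ. Both instances have $H\le2\gamma^{-2}+q\eta^{-2}+4n\le\bar H$.

**Step 1: under $\nu_-$, with probability at least $7/8$, $b_\tau\ge f(\tau)/32$ for all $\tau\ge t_0$.**

For $i\ge0$, let $\lambda_i:=10\cdot2^i$ and $N_i:=\lambda_i/2$. Let $\tau_i$ be the first round $\tau\ge t_0$ with $f(\tau)\ge\lambda_i$, ignoring any $i$ for which there is none. Let $A_i$ be the event that each probe is pulled at most $N_i$ times in the first $\tau_i$ rounds.

Replace either probe in $\nu_-$ by a Bernoulli$(\frac34)$ arm. This gives two instances with $H\le16n$ and different correct answers, so $J(\tau_i)$ is wrong for at least one of them. The new arm starts with $N_i$ zeros with probability $4^{-N_i}$, independently of everything else. When it does and $A_i$ holds, the first $\tau_i$ rounds coincide with those under $\nu_-$. Hence
$$\mathbb P_-(A_i)\le2\cdot4^{N_i}e^{-\lambda_i}=2(2/e)^{\lambda_i}.$$
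These bounds sum to less than $1/8$.

If $A_i$ fails, then in some round $\sigma\le\tau_i$ a probe with exactly $N_i$ earlier pulls is pulled. The $m+q$ constant arms other than the probes have empirical means at least $1/4$. So the probe is in Low, and so is at least one of those arms. Since the probe was chosen as $\ell$, we have $\sqrt{b_\sigma/(2N_i)}\ge1/4$, that is, $b_\sigma\ge\lambda_i/16$.

Given $\tau\ge t_0$, choose $i$ with $\lambda_i\le f(\tau)<2\lambda_i$. Then $\tau_i\le\tau$, and monotonicity gives $b_\tau\ge f(\tau)/32$.

**Step 2: the contender stops being pulled.**

Choose an odd integer $u_0\in[\bar H/8000,\bar H/6000]$, so that $u_0\ge\max\{t_0,n\}$. Let $G$ be the event that the contender is pulled at most $u_0$ times in the first $t$ rounds. We show that $\mathbb P_-(G)\ge3/8$.

Under $\nu_-$, the contender's first $u_0$ rewards have mean below $\frac12$ with probability at least $\frac12$. Assume this event and the event of Step 1. Consider a round $\tau\le t$ that starts with the contender at $u_0$ pulls. Then $\tau>\max\{t_0,n\}$, so all arms have been pulled, and Low contains the contender and the whole crowd.

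The least-pulled crowd arm has $w\le2\tau/q\le8t/n\le u_0/4$ pulls. Its upper bound minus that of the contender is greater than
$$-\eta+\sqrt{\frac{b_\tau}{2w}}-\sqrt{\frac{b_\tau}{2u_0}}\ \ge\ -\eta+\sqrt{\frac{b_\tau}{8w}}.$$
This is positive, because
$$\frac{b_\tau}{8w}\ge\frac{qf(\tau)}{512\tau}\ge\frac{qf(t)}{512t}\ge\frac{10^6q}{512\bar H}>\eta^2 .$$
So the contender is not pulled in round $\tau$, and $G$ holds.

**Step 3: $u_0$ pulls are too few.**

The event $G\cap\{J(t)=J_-\}$ is determined by the contender's first $u_0$ rewards and the algorithm's internal randomness. By (1), the divergence between the two laws of these data is at most $\frac{64}3u_0\gamma^2\le\frac1{32}$. By Pinsker's inequality, their total variation distance is at most $\frac18$. Therefore
$$\mathbb P_-(J(t)\ne J_-)+\mathbb P_+(J(t)\ne J_+)\ \ge\ \mathbb P_-(G)-\tfrac18\ \ge\ \tfrac14 .$$
One of the two errors is at least $1/8$. □

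## 5. Proof of Theorem 2

Fix $t$. Let $\widehat\mu_{a,u}$ be the mean of the first $u$ rewards of arm $a$, and define
$$x_a:=\max_{1\le u\le t}2u(\widehat\mu_{a,u}-\mu_a)^2 .$$
The $x_a$ are independent, and Hoeffding's inequality gives
$$\mathbb P(x_a>s)\le2te^{-s}.\tag{2}$$

Call arm $a$ *accurate at level $b$* if $x_a\le b$. In that case $\mu_a\in[L_a(b),U_a(b)]$ in every round up to $t$. If all arms are accurate at level $b$, then $\mathrm{High}=J^\star$ in every such round that is separated at level $b$.

The next lemma extends the usual LUCB counting argument to allow inaccurate arms. For $j\ge0$ define
$$d_a(j):=\max\big\{\min(g_{a-1},g_a),\ \mu_{m+j}-\mu_a,\ \mu_a-\mu_{m+1-j}\big\},$$
omitting any term whose index is out of range. Then $d_a(j)$ is nonincreasing in $j$, and $d_a(0)\ge\Delta_a^{\langle m\rangle}$.

**Lemma 1.** *Suppose a round in $(n,t]$ uses level $b$ and is not separated at that level. If exactly $j$ arms are inaccurate at level $b$, then one of the two pulled arms, $a$, satisfies*
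$$u_a\le18\max\{b,x_a\}/d_a(j)^2 .$$

*Proof.* Let $r_i:=\sqrt{2\max\{b,x_i\}/u_i}$. The interval of arm $i$ lies within distance $r_i$ of $\mu_i$. The intervals of $h$ and $\ell$ intersect, because $U_\ell\ge L_h$ and $\widehat\mu_\ell\le\widehat\mu_h$.

Let $a\in\{h,\ell\}$ have the larger value of $r$. Then both intervals and both means lie within $3r_a$ of $\mu_a$. In particular, $3r_a\ge|\mu_h-\mu_\ell|\ge\min(g_{a-1},g_a)$.

If $m+j\le n$, at least $m$ of the arms $1,\dots,m+j$ are accurate. If one of these is in Low, then $U_\ell\ge\mu_{m+j}$. Otherwise they fill High, and $U_h\ge\mu_{m+j}$. In both cases $3r_a\ge\mu_{m+j}-\mu_a$. By reflection, $3r_a\ge\mu_a-\mu_{m+1-j}$ when that index is in range. Thus $3r_a\ge d_a(j)$. □

We *charge* the round to this arm $a$. Each charge increases $u_a\ge1$, so an arm receives at most $Y$ charges while $u_a\le Y$.

In both parts of Theorem 2 we have $t\ge2n$. We claim that
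$$\text{if more than }36bH\text{ rounds in }(t/2,t]\text{ use a level in }[b,2b],\text{ then }\mathrm{err}(t)\le2nte^{-b}.\tag{3}$$
By (2), all arms are accurate at level $b$ except with probability $2nte^{-b}$. On that event, Lemma 1 with $j=0$ shows that at most $36bH$ of these rounds are unseparated at their own level. So one of them is separated at level $b$, and its supremum exceeds $b$ because separation is a strict inequality. The recommended round is then also separated at level $b$, and $J(t)=J^\star$.

For (i), take $b=f(t)+\ln(2nt)$. By regularity, every round in $(t/2,t]$ uses a level in $[b,2b]$. There are at least $t/2>36bH$ such rounds, so (3) applies.

For (ii), take the largest integer $i\ge0$ with $4^i\le t/(148H\ln t)$, and let $b=2^i\ln t$. The rounds in $(t/2,t]$ with $v(\tau)=i$ use levels in $[b,2b]$. Their number is at least $\lfloor t/2^{i+2}\rfloor\ge\lfloor37bH\rfloor>36bH$. Maximality of $i$ gives $b^2>t\ln t/(592H)$, and (3) completes the proof. □

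## 6. Proof of Theorem 3

Let $\kappa:=\ln(250nt^4)$. We use two properties of AT-LUCB.

**(P1)** The levels are nondecreasing, $b_\tau\ge4\ln\tau$, and no round is separated at its own level.

**(P2)** If $\tau\le t$ and $b_\tau>\kappa$, then $J(\tau)$ is the set High of a round $\sigma\le\tau$ that is separated at level $b_\tau-\kappa$.

Property (P1) is immediate. For (P2), note that $b_\tau>\kappa$ forces $S(\tau)>1$. Let $\sigma\le\tau$ be the last round in which the stage increased. That round is separated at the level of stage $S(\tau)-1$, which equals $b_\tau-\ln(1/\alpha)-4\ln(\tau/\sigma)\ge b_\tau-\kappa$.

### 6.1. Upper bound

Let $y_a:=\max\{x_a-2\ln t,0\}$, and write $y_{(1)}\ge y_{(2)}\ge\cdots$ for the sorted values.

**Lemma 2.** *Let $t\ge250n$ and $E\ge\ln t$. Let $K\ge0$ be an integer and $Q:=\max_{|k-m|\le K}Q_k$. Suppose that $\sum_ay_a\le E$, that at most $K$ arms have $x_a>4\ln(t/2)$, and that $t>2200EQ$. Then $J(t)=J^\star$.*

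*Proof.* We have $\kappa\le5\ln t$ and $\max_ax_a\le3E$. If $b_t>8E$, then (P2) gives $J(t)=J^\star$.

Suppose instead that $b_t\le8E$. We count the rounds in $(t/2,t]$. Their levels are at least $4\ln(t/2)\ge3\ln t$. So each of them has $j\le K$ inaccurate arms, and every inaccurate arm satisfies $x_a\le3y_a$.

For $j\le K$,
$$d_a(j)^{-2}\le Q\quad\text{for all }a,\qquad\sum_ad_a(j)^{-2}\le4(j+1)Q.\tag{4}$$
Indeed, arms $a>m+j$ have $d_a(j)\ge\Delta_a^{\langle m+j\rangle}\ge g_{m+j}$, and together they contribute at most $H^{\langle m+j\rangle}\le(j+1)Q$. Arms $a\le m-j$ are symmetric. Each of the at most $2j$ remaining arms has $d_a(j)\ge g_k$ for some $k$ with $|k-m|\le j$.

By (P1), Lemma 1 applies to every round in $(t/2,t]$. There are three cases.

*Case (a): $j=0$.* There are at most $18\cdot8E\cdot H\le144EQ$ such rounds.

*Case (b): the charged arm is inaccurate.* By (4), there are at most $\sum_a54y_aQ\le54EQ$ such rounds.

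*Case (c): the charged arm is accurate and $2^p\le j<2^{p+1}$.* The level is below the $j$-th largest $x_a$, so it is at most $3y_{(2^p)}$. Applying (4) at $\min\{2^{p+1}-1,K\}$ bounds the number of such rounds by $432\cdot2^py_{(2^p)}Q$. Since $\sum_p2^py_{(2^p)}\le2\sum_ay_a$, the total over $p$ is at most $864EQ$.

Together these give $t/2\le1062EQ$, a contradiction. □

Now assume $t\ge5000H\ln t$ and $t\ge2$, so that $t\ge250n$. By (2), $\mathbb P(y_a>s)\le e^{-s}/n$ for $s\ge0$. Hence $\mathbb Ee^{y_a/2}\le1+1/n$, and independence gives
$$\mathbb P\Big(\sum_ay_a>E\Big)\le e^{1-E/2}.\tag{5}$$

Take $E:=\max\{\ln t,\Psi(t)/5000\}$ and $K:=\lceil E/\ln t\rceil-1$. An arm with $x_a>4\ln(t/2)$ has $y_a>\ln t$. So there are at most $K$ such arms when $\sum_ay_a\le E$.

If $E=\ln t$, then $K=0$ and $Q\le2H$. Otherwise $(1+K)\ln t\le2E\le\Psi(t)/2$, and the definition of $\Psi$ gives $Q\le2t/\Psi(t)$. In both cases $2200EQ<t$. Lemma 2 and (5) prove part (i).

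### 6.2. Lower bounds

Assume $t\ge Cn$ with $C$ large. Let $\omega:=0$ in the Gaussian case and $\omega:=n$ in the Bernoulli case.

We use the following consequence of data processing for KL divergence. If $\mathbb P'(F)\ge p>0$, then
$$\mathbb P(F)\ge\exp\big(-(\mathrm{KL}(\mathbb P'\|\mathbb P)+\ln2)/p\big).\tag{6}$$

**Step 1: an event that forces an error.** Fix $k$ with $m<k<n$, and put $j:=k-m$. Let $D:=\{m,\dots,k-1\}$, and let $O$ be the set of the other arms. Then $|O|\ge m+1$, and arms $k$ and $k+1$ have ranks $m$ and $m+1$ within $O$.

For $\rho>0$, let $F_a(\theta)$ be the event that $2u(\widehat\mu_{a,u}-\theta)^2\le\rho$ for all $u\le t$. In the Bernoulli case, also require $\widehat\mu_{a,u}\ge1/8$ for all $u\le t$. We use two choices of centers $(\theta_a)_{a\in O}$ and of a level $B$:

- **(A)** $\theta_{k+1}=\mu_k$, all other $\theta_a=\mu_a$, and $B=\rho$.
- **(B)** If $g_k>0$: all $\theta_a=\mu_a$ and $B=4\rho+16t/H'$, where $H':=\sum_{a\in O}(\Delta_a^{\langle k\rangle})^{-2}$.

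Put $\Lambda:=B+\kappa$, and define a *buried* arm as follows.

- In the Gaussian case, set $z:=1$ and $\phi:=-\sqrt{\rho/2}$. An arm is buried if its first reward is below $\phi-\sqrt{\Lambda/2}$.
- In the Bernoulli case, set $z:=\lfloor32\Lambda\rfloor+1$ and $\phi:=1/8$. An arm is buried if its first $z$ rewards are zero.

**Lemma 3.** *Under either choice, suppose that $F_a(\theta_a)$ holds for all $a\in O$ and that all arms in $D$ are buried. Then $m\notin J(t)$.*

*Proof.* Arms in $O$ always have empirical mean at least $\phi$. A buried arm with between $1$ and $z$ pulls has empirical mean below $\phi$, so it is in Low. At $z$ pulls it has $U_a(\Lambda)<\phi$. Since Low always contains an arm of $O$, no buried arm exceeds $z$ pulls as long as the levels are at most $\Lambda$.

Suppose $\tau\le t$ is the first round with $b_\tau>\Lambda$. By (P2), some round $\sigma\le\tau$ is separated at level $B$. Separation requires every arm to have been pulled, so $D\subseteq\mathrm{Low}$ in that round. Each $a\in O$ has $\theta_a\in[L_a(B),U_a(B)]$. Thus the centers of the $m$ arms in High strictly exceed all other centers in $O$.

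Under (A) this is impossible, because $\theta_k=\theta_{k+1}$.

Under (B) it forces $\mathrm{High}=\{1,\dots,m-1,k\}$. Then $L_a(B)>\mu_{k+1}$ for $a\in\mathrm{High}$, and $U_a(B)<\mu_k$ for $a\in\mathrm{Low}$. So every $a\in O$ satisfies
$$\Delta_a^{\langle k\rangle}>\frac{\sqrt B-\sqrt\rho}{\sqrt{2u_a}}\ge\sqrt{\frac B{8u_a}} .$$
The total number of pulls then exceeds $BH'/8>2t$, which is also impossible.

Hence all levels up to round $t$ are at most $\Lambda$, and arm $m$ stays in Low after its first pull. Finally, $J(t)$ is the set High of a round before which all arms have been pulled. □

In the Bernoulli case, any other placeholder mean is handled by adding $n$ to $z$. This changes the probability by a factor independent of $t$, so the counterexample of Section 3 does not depend on that convention.

**Step 2: the terms $k\ne m$.** Take $\rho=2\ln t$. Suppose an arm has mean $\theta$.

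- In the Gaussian case, $\mathbb P(F_a(\theta))\ge1-2/t$ by (2).
- In the Bernoulli case, all running means stay at least $1/8$ with probability at least a universal $p_0>0$. This holds at $\theta=1/4$ because a random walk with positive drift stays nonnegative with positive probability, and it holds for larger $\theta$ by coupling. Hence $\mathbb P(F_a(\theta))\ge p_0-2/t\ge p_0/2$.

Under (A), arm $k+1$ is not centered at its own mean. For that arm, (1) and (6) give $\mathbb P(F_{k+1}(\mu_k))\ge\exp(-C(1+tg_k^2))$.

Each arm in $D$ is buried with probability at least $e^{-C\Lambda}$, and $\kappa\le5\ln t$. Multiplying over the arms and taking the better of the two choices gives
$$\mathrm{err}(t)\ge\exp\Big(-C\big(\omega+j\ln t+t\min\{g_k^2,\ j/H'\}\big)\Big).$$
Since $H^{\langle k\rangle}\le H'+jg_k^{-2}$, we have $Q_k\le2g_k^{-2}+H'/j$. So the minimum is at most $3/Q_k$, and
$$\mathrm{err}(t)\ge\exp\big(-C(\omega+|k-m|\ln t+t/Q_k)\big).\tag{7}$$
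By reflection, (7) also holds for $k<m$.

**Step 3: the term $k=m$.** Let $\theta:=(\mu_m+\mu_{m+1})/2$. If $\widehat\mu_{m,u}<\theta<\widehat\mu_{m+1,u}$ for all $u\le t$, then arm $m+1$ outranks arm $m$ once both have been pulled. In that case $J(t)\ne J^\star$.

Under mean $\theta+t^{-1/2}$, the event $\widehat\mu_{m+1,t}>\theta$ has probability at least $1-e^{-2}$. By (1) and (6), its true probability is at least $\exp(-C(1+tg_m^2))$.

Any finite sequence with positive sum has a cyclic shift whose partial sums are all positive. So requiring $\widehat\mu_{m+1,u}>\theta$ for all $u\le t$ loses at most a further factor of $t$. Arm $m$ is symmetric and independent, which gives
$$\mathrm{err}(t)\ge\exp(-C(\ln t+tg_m^2)).\tag{8}$$

Comparing the sums term by term gives $H\le2g_m^{-2}+H^{\langle m-1\rangle}+H^{\langle m+1\rangle}$, with out-of-range terms omitted. Hence $Q_m\le7\max\{g_m^{-2},Q_{m-1},Q_{m+1}\}$. Either (8), or (7) at $k=m\pm1$, therefore yields
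$$\mathrm{err}(t)\ge\exp(-C(\omega+\ln t+t/Q_m)).$$
All terms of $\Psi(t)$ are now covered, which proves parts (ii) and (iii). □

### 6.3. Proof of Corollary 2

Fix $\xi>0$. Apply the maximal form of Hoeffding's inequality on blocks $u\in[w,(1+\xi)w]$. This sharpens (2) to
$$\mathbb P(x_a>s)\le2\Big(1+\frac{\ln t}{\ln(1+\xi)}\Big)e^{-s/(1+\xi)}.\tag{9}$$

For the upper bound, apply Lemma 2 with $K=j^\star-1$ and $E=\sqrt t$. Here $Q$ is finite, so $t>2200EQ$ for large $t$. An error then requires either $\sum_ay_a>\sqrt t$ or at least $j^\star$ arms with $x_a>4\ln(t/2)$. By (5), (9) and independence, this has probability at most $t^{-4j^\star/(1+\xi)+o(1)}$. Now let $\xi\to0$.

For the lower bound, assume by reflection that $g_k=0$ for $k=m+j^\star$. Use Lemma 3 with choice (A) and $\rho=\sqrt{\ln t}$. All centers are now true means, so (9) shows that the events $F_a(\theta_a)$ hold with probability tending to one. Also $\Lambda=(4+o(1))\ln t$, so the Gaussian tail shows that each of the $j^\star$ arms in $D$ is buried with probability $t^{-4+o(1)}$. Independence gives $\mathrm{err}(t)\ge t^{-4j^\star+o(1)}$. □

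## References

Balagopalan, K., Nguyen, T. N., Zhao, Y., and Jun, K.-S. Fixing the loose brake: Exponential-tailed stopping time in best arm identification. In *ICML*, 2025. arXiv:2411.01808.

Balagopalan, K., Li, Y., Zhao, Y., Nguyen, T., Daitche, A., Nassif, H., and Jun, K.-S. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. In *ICML*, 2026. arXiv:2602.03972.

Bubeck, S., Wang, T., and Viswanathan, N. Multiple identifications in multi-armed bandits. In *ICML*, 2013.

Carpentier, A. and Locatelli, A. Tight (lower) bounds for the fixed budget best arm identification bandit problem. In *COLT*, 2016.

Jun, K.-S. and Nowak, R. Anytime exploration for multi-armed bandits using confidence information. In *ICML*, pp. 974–982, 2016.

Kalyanakrishnan, S., Tewari, A., Auer, P., and Stone, P. PAC subset selection in stochastic multi-armed bandits. In *ICML*, 2012.

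Komiyama, J. Suboptimal performance of the Bayes optimal algorithm in frequentist best arm identification. arXiv:2202.05193, 2022.

Wu, D. and Zhou, E. Analyzing and provably improving fixed budget ranking and selection algorithms. arXiv:1811.12183, 2018.
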